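\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\spn}[1]{\left|#1\right|_{\mathrm{span}}}

\title{A Short Proof of the Convergence Rates for Q-Learning with\\ Stable Infinite-Dimensional Linear Function Approximation}
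\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang (2026) introduced two Q-learning algorithms that learn a function on a compact latent space from one Markovian trajectory, and proved a time-uniform $\widetilde O(n^{-1/2})$ sup-norm bound for each. We give one short proof of both theorems, including their constants, transient exponents, and iterated-logarithm factors. The proof evaluates the noise along a deterministic envelope of the error instead of along the iterates. It then needs one concentration lemma, in which the iterates do not appear, and one induction on the iteration count. The resulting bound is slightly stronger than the originals: it has no $n^{-1}$ term, requires no burn-in or Lipschitz initialization, and improves the dependence of the unnormalized algorithm on the coverage constant $c_\wedge$ from $c_\wedge^{-3/2}$ to $c_\wedge^{-1}$.
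\end{abstract}

\section{Introduction}

Q-learning \citep{watkins} owes its convergence to the sup-norm contraction of the Bellman operator, and this contraction survives function approximation by nonexpansive maps \citep{gordon}. \citet{wang} builds on this principle to learn a coefficient field $\theta$ on a compact metric space $\bL$. A map $\Phi$ turns $\theta$ into a Q-function, the Bellman operator $\cT$ acts on the result, and an averaging kernel $\rK$ returns it to $\bL$. The main results of that paper, its Theorems~1 and~2, bound the distance to the fixed point $\theta^*$ of $\rK\cT\Phi$ for an unnormalized and a normalized stochastic approximation (SA) algorithm.

The proofs in \citep{wang}, which are the only earlier ones we know of, compare each algorithm with an ordinary differential equation (ODE) in $C(\bL)$. The noise in that comparison depends on the current iterate. One therefore has to solve a new Poisson equation at every step, bound the movement of its solution, and track the Lipschitz constants of the iterates. One also needs stability of the ODE, a Gr\"onwall estimate within windows, and a recursion across windows. For the normalized algorithm, these steps are repeated with a random ODE after a burn-in period.

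Our proof uses none of these steps. Each update is a convex combination, so an upper bound on the current error can be substituted for the error itself. Once a deterministic envelope has been substituted, the remaining noise is a \emph{nonrandom} function of the latest observed transition. Weighted averages of such functions are controlled by the Azuma--Hoeffding inequality. Adding the weighted average to the envelope gives an inequality that passes directly from step $n$ to step $n+1$. The same induction covers the normalized algorithm, because an error in its denominator acts as a small error in the Bellman target.

\subsection{Literature Review}

\paragraph{Comparison arguments for Q-learning.}
Trapping the error between sequences of the form ``deterministic bound plus averaged noise'' goes back to \citet{tsitsiklis}. \citet{wainwright} gives a finite-time version for synchronous sampling, with the noise evaluated at the fixed point. Subtracting an averaged noise sequence from the iterates is the main device of \citet{bravo}, and \citet{chandak} uses it for an elementary analysis of contractive SA with martingale-difference noise. We borrow these ideas. In the present problem the gain is also Markovian, and its fluctuation multiplies the unknown error. The step we add is to let this fluctuation multiply the envelope and to include the product in the averaged noise. In a related spirit, \citet{peng} combines deterministic Bellman envelopes with concentration on visit clocks for tabular Q-learning with a constant step size.

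\paragraph{Stochastic approximation with Markov noise.}
The closest tabular result is that of \citet{quwierman}, whose proof also avoids the ODE. They handle the iterate-dependent noise by conditioning about a mixing time into the past, and obtain a fixed-time bound with a $\log n$ factor. \citet{qian} obtain maximal concentration bounds for general contractive SA by discretizing the ODE.

\paragraph{Concentration inequalities.}
Lemma~\ref{lem:average} combines two standard methods with a covering argument. The first is the martingale method for Markov chains \citep{kontorovich,paulin}. The second is a union bound over geometrically growing blocks, as in the law of the iterated logarithm; see \citet{howard21}.

\section{Behavior Chain and Linear Function Approximation}

We work in the setting of \citep{wang}. The state and action spaces $\mathbb X$ and $\mathbb A$ are compact metric spaces, $\Z=\mathbb X\times\mathbb A$, and $\gamma\in(0,1)$. A transition kernel $P(dx'|z)$ and a behavior policy $\pi_b(da'|x')$ generate a Markov chain $Z_n=(X_n,A_n)$ with kernel $P_b$. The rewards are $R_n=F_n(Z_{n-1},X_n)$, where the $F_n$ are i.i.d.\ random continuous functions with values in $[-1,1]$, independent of the chain. Put $r(z)=E[R_1|Z_0=z]$ and $\cF_n=\sigma(Z_0,F_1,Z_1,\ldots,F_n,Z_n)$. The $n$th observation is
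\[
O_n:=(Z_{n-1},R_n,Z_n)\in\Z\times[-1,1]\times\Z .
\]
Its conditional law given $\cF_{n-1}$ depends only on $Z_{n-1}$. We write $\norm{g}=\sup|g|$ and $\spn{g}=\sup g-\inf g$.

\begin{assumption}[Model and mixing]\label{as:model}
The function $r$ is continuous and $P(\cdot|z)$ is weakly continuous in $z$. The kernel $P_b$ is uniformly ergodic, with invariant law $\mu_b$.
\end{assumption}

The Bellman operator $\cT q(z)=r(z)+\gamma\int\max_{a'}q(x',a')P(dx'|z)$ is then a $\gamma$-contraction on $C(\Z)$. As in \citep{wang}, $\tmix$ is the least $t\ge1$ with $\sup_{z,B}|P_b^t(z,B)-\mu_b(B)|\le1/4$. Any two of the laws $P_b^{\tmix}(z,\cdot)$ differ by at most $1/2$ on every set, so $P_b^{\tmix}$ contracts the span by a factor $1/2$. Hence, for bounded measurable $g$,
\begin{equation}\label{eq:mix}
\spn{P_b^ig}\le2^{-\lfloor i/\tmix\rfloor}\spn{g},
\qquad\text{where}\quad\sum_{i\ge0}2^{-\lfloor i/\tmix\rfloor}=2\tmix .
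\end{equation}

Let $(\bL,\rho)$ be a compact metric space. Write $[\cdot]_\rho$ for the Lipschitz seminorm and $\cN_\rho(\epsilon)$ for the least size of an $\epsilon$-net, with $\cN_\rho(\infty)=1$. Let $\Theta=\{\theta\in C(\bL):\norm\theta\le1/(1-\gamma)\}$. Given a probability measure $\varpi$ on $\bL$ and measurable functions $\phi:\Z\times\bL\to[0,\infty)$ and $\kappa:\bL\times\Z\to[0,1]$, set
\[
\Phi\theta(z)=\int\phi(z,\cdot)\,\theta\,d\varpi,\qquad
c(\ell)=\int\kappa(\ell,\cdot)\,d\mu_b,\qquad
\rK q(\ell)=\frac1{c(\ell)}\int\kappa(\ell,\cdot)\,q\,d\mu_b .
\]

\begin{assumption}[Kernels]\label{as:kernels}
There are constants $c_\wedge>0$ and $L<\infty$ such that $c\ge c_\wedge$ and $[\kappa(\cdot,z)]_\rho\le L$ for all $z$. Moreover, $\int\phi(z,\cdot)\,d\varpi\le1$ for all $z$, and $\Phi$ maps $\Theta$ into $C(\Z)$.
\end{assumption}

In particular, $c_\wedge\le1$, $[c]_\rho\le L$, and the linear maps $\Phi$ and $\rK$ are nonexpansive.

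\begin{proposition}\label{prop:fixed}
The map $\rK\cT\Phi$ has a unique fixed point $\theta^*\in\Theta$, and $[\theta^*]_\rho\le 2L/(c_\wedge(1-\gamma))$.
\end{proposition}

\begin{proof}
If $\theta=\rK q$, then $\int\kappa(\ell',\cdot)(q-\theta(\ell'))\,d\mu_b=0$, and so
\[
c(\ell)\bigl(\theta(\ell)-\theta(\ell')\bigr)=\int\bigl(\kappa(\ell,\cdot)-\kappa(\ell',\cdot)\bigr)\bigl(q-\theta(\ell')\bigr)\,d\mu_b .
\]
Thus $[\rK q]_\rho\le2L\norm q/c_\wedge$. Since $\norm{\cT\Phi\theta}\le1/(1-\gamma)$ on $\Theta$, the map $\rK\cT\Phi$ is a $\gamma$-contraction of $\Theta$ into itself, and its values obey the stated Lipschitz bound. Banach's fixed-point theorem completes the proof.
\end{proof}

\section{Two Algorithms and Their Common Form}

For $\theta\in\Theta$ and an observation $o=(z,R,z')$ in which $z'$ has state component $x'$, the Bellman target is $Y_\theta(o):=R+\gamma\max_{a'}\Phi\theta(x',a')$. It satisfies
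\begin{equation}\label{eq:target}
\norm{Y_\theta}\le\frac1{1-\gamma},\qquad \norm{Y_\theta-Y_{\theta'}}\le\gamma\norm{\theta-\theta'} .
\end{equation}
The unnormalized ($\rU$) and normalized ($\rN$) algorithms of \citep{wang} have step sizes $\alpha_\rM/(n+n_0)$ for $\rM\in\{\rU,\rN\}$. Both can be written as
\begin{equation}\label{eq:alg}
\theta_{n+1}=\theta_n+\eta_{n+1}\frac{\kappa(\cdot,Z_n)}{d_n}\bigl(Y_{\theta_n}(O_{n+1})-\theta_n\bigr),
\qquad \eta_n:=\frac{\alpha}{n+n_0},
\end{equation}
with the following choices:
\[
\begin{array}{lll}
\rU:&\alpha=c_\wedge\alpha_\rU,& d_n=c_\wedge;\\[3pt]
\rN:&\alpha=\alpha_\rN,& d_n=\hat c_n\vee c_\wedge,\quad\text{where }\hat c_n=\frac1{n+1}\sum_{k=0}^n\kappa(\cdot,Z_k).
\end{array}
\]
In this notation, the two conditions that \citep{wang} places on the offsets become the same condition.

\begin{assumption}[Initialization and offset]\label{as:step}
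We have $\theta_0\in\Theta$ and $n_0\ge\alpha/c_\wedge$.
\end{assumption}

Since $\eta_{n+1}\le c_\wedge\le d_n$, the value $\theta_{n+1}(\ell)$ is a convex combination of $\theta_n(\ell)$ and the target. By \eqref{eq:target} and induction, $\theta_n\in\Theta$ for all $n$.

\section{Convergence Rates of the Two Algorithms}

Fix $\delta\in(0,1)$. For $a,x\ge1$, define
\[
H(a,x):=\log\frac{200\,a^2\log^2(ex)}{\delta}+\log\cN_\rho\Bigl(\frac{c_\wedge}{4L\sqrt x}\Bigr).
\]
This function exceeds $5$ and is nondecreasing in each argument. Put $H_n:=H(\alpha,n+n_0)$.

\begin{theorem}[Finite-time convergence of both recursions]\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:step} hold, and let $\lambda:=\alpha(1-\gamma)\ge1$. For either algorithm, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\norm{\theta_n-\theta^*}\le\frac2{1-\gamma}\left[\frac{2n_0}{n+n_0}\right]^\lambda+\frac{300\,\tmix}{c_\wedge(1-\gamma)^2}\sqrt{\frac{\alpha H_n}{n+n_0}}
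\qquad\text{for all }n\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
For the unnormalized algorithm, the square root contains $\alpha=c_\wedge\alpha_\rU$, whereas the bound in \citep{wang} has $\alpha_\rU$. At fixed $\lambda$, the leading term is therefore of order $c_\wedge^{-1}$ for both algorithms, up to the entropy factor. This agrees with the dependence on the smallest stationary probability in the tabular bound of \citep{quwierman}.
\end{remark}

We next check that Theorem~\ref{thm:main} contains the two original theorems.

\begin{corollary}[Theorems 1 and 2 of \citep{wang}]\label{cor:wang}
Let Assumptions~\ref{as:model}--\ref{as:step} hold, let $[\theta_0]_\rho\le L_0$, and write $N=n+n_0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\lambda_\rU:=\alpha_\rU c_\wedge(1-\gamma)>1$, and set
\[
\cL_n^\rU=\log\frac{64\pi^2\alpha_\rU^2\log^2(eN)}{3\delta},\qquad
\epsilon_n^\rU=\Bigl[N(2L_0+5L)\log\frac{5N}{n_0}\Bigr]^{-1}.
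\]
With probability at least $1-\delta$, for all $n\ge16\alpha_\rU$, the error $\norm{\theta_n-\theta^*}$ of the unnormalized algorithm is at most
\[
\frac3{1-\gamma}\left[\frac{17n_0}{N}\right]^{\lambda_\rU}
+\frac{328\tmix}{c_\wedge(1-\gamma)^2}\left[\sqrt{\frac{\alpha_\rU(\cL_n^\rU+\log\cN_\rho(\epsilon_n^\rU))}{N}}+\frac{\alpha_\rU^2}{(\lambda_\rU-1)N}\right].
\]
\item Suppose $\lambda_\rN:=\frac45\alpha_\rN(1-\gamma)>1$, and set
\[
\cL_n^\rN=\log\frac{50\pi^2\alpha_\rN^2\log^2(eN)}{\delta},\qquad
\epsilon_n^\rN=\Bigl[N\bigl(2L_0+4L(1+c_\wedge^{-1})\bigr)\log\frac{5N}{n_0}\Bigr]^{-1}.
\]
Let $m_0\ge n_0$ be arbitrary; the burn-in time $m_0(\delta)$ of \citep{wang} is one such number. With probability at least $1-\delta$, for all $n\ge m_0$, the error of the normalized algorithm is at most
\[
\frac3{1-\gamma}\left[\frac{m_0+n_0}{N}\right]^{\lambda_\rN}
+\frac{370\tmix}{c_\wedge(1-\gamma)^2}\left[\sqrt{\frac{\alpha_\rN(\cL_n^\rN+\log\cN_\rho(\epsilon_n^\rN))}{N}}+\frac{\alpha_\rN^2}{c_\wedge(\lambda_\rN-1)N}\right].
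\]
\end{enumerate}
\end{corollary}

\begin{proof}
If $c_\wedge\sqrt N<1$, both bounds exceed the diameter $2/(1-\gamma)$ of $\Theta$. Otherwise $c_\wedge/(4L\sqrt N)\ge1/(4LN)\ge\epsilon_n^\rM$. Since $\alpha\le\alpha_\rM$ and $200<64\pi^2/3<50\pi^2$, this gives $H_n\le\cL_n^\rM+\log\cN_\rho(\epsilon_n^\rM)$. So the square-root term in \eqref{eq:main} is at most the one claimed. The same holds for the transient term, because $\lambda=\lambda_\rU$ in (i), while $\lambda\ge\lambda_\rN$ and $2n_0\le m_0+n_0\le N$ in (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The argument has three steps.
\begin{enumerate}
\item Bound weighted averages of nonrandom functions of the observations.
\item Choose a deterministic envelope and apply that bound to the noise along it.
\item Show by induction that the error stays below the envelope plus the averaged noise.
\end{enumerate}

The one concentration result we quote is the maximal Azuma--Hoeffding inequality \citep{hoeffding,howard20}. Let $M_0,\ldots,M_J$ be a martingale such that $M_j-M_{j-1}$ lies in an $\cF_{j-1}$-measurable interval of deterministic length $v_j$. Then, for $h>0$, with probability at least $1-2e^{-h}$,
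\begin{equation}\label{eq:azuma}
\max_{j\le J}|M_j-M_0|\le\Bigl(\frac h2\sum_{j=1}^Jv_j^2\Bigr)^{1/2}.
\end{equation}

\subsection{Time-Uniform Bound for Weighted Averages}

For a bounded measurable function $f$ of an observation, let $\bar f(z):=E[f(O_1)|Z_0=z]$. We call $f$ \emph{centered} if $\int\bar f\,d\mu_b=0$. A function with mean zero under some probability law has sup norm at most its span.

\begin{lemma}\label{lem:average}
Let $a\ge1$ and $s\ge a-1$, and in this lemma put $\eta_n=a/(n+s)$. For $n\ge1$, let $f_n(\ell,o)$ be a nonrandom function that is centered with span at most $1$ in $o$, and $(2L/c_\wedge)$-Lipschitz in $\ell$. Define
\begin{equation}\label{eq:W}
W_0=0,\qquad W_n=(1-\eta_n)W_{n-1}+\eta_nf_n(\cdot,O_n).
\end{equation}
With probability at least $1-\delta/3$, we have $\norm{W_n}\le5\tmix\sqrt{\eta_nH(a,n+s)}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $\Gamma_1=1$, $\Gamma_n=\Gamma_{n-1}/(1-\eta_n)$ for $n\ge2$, and $p_n=\eta_n\Gamma_n$. Then $p_1\le1$ and $p_n=\Gamma_n-\Gamma_{n-1}$ for $n\ge2$, and
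\[
\Gamma_nW_n=S_n:=\sum_{k=1}^np_kf_k(\cdot,O_k),\qquad \sum_{k=1}^np_k\le\Gamma_n .
\]
In particular, $\norm{W_n}\le1$ and $[W_n]_\rho\le2L/c_\wedge$. For $n\ge2$,
\[
\frac{p_n}{p_{n-1}}=\frac{n+s-1}{n+s-a}\ge1,\qquad
\frac{\Gamma_n}{\Gamma_{n-1}}=1+\frac a{n+s-a}\le e^{a/(n-1)} .
\]
Hence $p_n$ is nondecreasing, $\Gamma_n\uparrow\infty$, and $\log\Gamma_n\le a\log(en)$.

\medskip\noindent\textbf{A fixed coordinate and horizon.}
Fix $\ell$, which we omit from the notation, and $J\ge1$. For $0\le j\le J$, the Markov property gives
\[
M_j:=E[S_J|\cF_j]=S_j+g_j(Z_j),\qquad g_j:=\sum_{k=j+1}^Jp_kP_b^{k-j-1}\bar f_k .
\]
Each $g_j$ has $\mu_b$-mean zero. By \eqref{eq:mix}, $\norm{g_j}\le\spn{g_j}\le2\tmix p_J$ and $\sum_j\spn{g_j}\le2\tmix\Gamma_J$. Given $\cF_{j-1}$, the increment
\[
M_j-M_{j-1}=p_jf_j(O_j)+g_j(Z_j)-g_{j-1}(Z_{j-1})
\]
lies in an interval of length $v_j=p_j+\spn{g_j}$. Moreover,
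\[
\sum_jv_j^2\le\bigl(\max_jv_j\bigr)\sum_jv_j\le(3\tmix p_J)(3\tmix\Gamma_J)=9\tmix^2\eta_J\Gamma_J^2 .
\]
Since $S_j=M_j-M_0+g_0(Z_0)-g_j(Z_j)$, inequality \eqref{eq:azuma} shows that, with probability at least $1-2e^{-h}$,
\begin{equation}\label{eq:horizon}
\max_{j\le J}|S_j|\le\tmix\Gamma_J\bigl(3\sqrt{\eta_Jh/2}+4\eta_J\bigr).
\end{equation}

\noindent\textbf{All coordinates and times.}
Partition the positive integers into the finite blocks $I_i=\{n:2^{i-1}\le\Gamma_n<2^i\}$, $i\ge1$. For a nonempty block $I_i=\{j,\ldots,J\}$, apply \eqref{eq:horizon} with $h=H(a,j+s)$ at every point of a smallest net of radius $c_\wedge/(4L\sqrt{j+s})$. We have $i\le1+\log_2\Gamma_j\le3a\log(e(j+s))$, so the probability of a failure in this block is at most
\[
\frac{2\delta}{200a^2\log^2(e(j+s))}\le\frac{9\delta}{100\,i^2}.
\]
These probabilities sum to less than $\delta/3$.

Suppose that no failure occurs. Let $n\in I_i$ and $H=H(a,n+s)\ge h$. Then $\Gamma_J\le2\Gamma_n$, $\eta_J\le\eta_n$, and $\eta_j=p_j/\Gamma_j\le2p_n/\Gamma_n=2\eta_n$. Moving from a point of $\bL$ to the nearest net point changes $W_n$ by at most $1/(2\sqrt{j+s})\le\sqrt{\eta_j}/2\le\sqrt{\eta_n/2}$. Therefore
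\[
\norm{W_n}\le\tmix\bigl(3\sqrt{2\eta_nH}+8\eta_n+\sqrt{\eta_n/2}\bigr).
\]
Because $\norm{W_n}\le1$, we may assume $\sqrt{\eta_nH}\le1/5$. As $H\ge5$, this gives $\eta_n\le\sqrt{\eta_nH}/25$. The lemma follows from $3\sqrt2+8/25+1/\sqrt{10}<5$.
\end{proof}

\subsection{Deterministic Envelope and Its Noise}

We return to $\eta_n=\alpha/(n+n_0)$. Note that $n_0\ge\alpha\ge1$. Rescale the error and the Bellman residual at the fixed point as
\[
\Delta_n:=\frac{1-\gamma}2(\theta_n-\theta^*),\qquad
w(\ell,o):=\frac{1-\gamma}2\bigl(Y_{\theta^*}(o)-\theta^*(\ell)\bigr).
\]
Then $\norm{\Delta_n}\le1$. By \eqref{eq:target}, $w(\ell,\cdot)$ takes values in an interval of length $1$ containing $0$, and hence so does $\kappa(\ell,z)w(\ell,o)$. This product is centered because $\theta^*=\rK\cT\Phi\theta^*$. By Proposition~\ref{prop:fixed}, $w$ is $(L/c_\wedge)$-Lipschitz in $\ell$.

Let $m=\lfloor n_0\rfloor\ge1$. Define the transient $u_n$, the noise level $\nu_n$, and the envelope $b_n$ by
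\[
u_n:=\left[\frac{m+n_0}{n+n_0}\right]^\lambda,\qquad
\nu_n:=\frac{15\tmix}{c_\wedge}\sqrt{\eta_nH_n},\qquad
b_n:=u_n+\frac{9\nu_n}{1-\gamma}.
\]
At height $b_n$, contraction supplies an inward drift $(1-\gamma)b_n$. We reserve $3\nu_n$ of it for error terms and call the remainder
\[
y_n:=(1-\gamma)b_n-3\nu_n=(1-\gamma)u_n+6\nu_n>0 .
\]
For a sign $\sigma\in\{-1,1\}$ and $n\ge0$, the noise along the envelope is the nonrandom function
\begin{equation}\label{eq:f}
f_{n+1}^\sigma(\ell,o):=\sigma\kappa(\ell,z)w(\ell,o)-\min\{y_n,2\}\bigl(\kappa(\ell,z)-c(\ell)\bigr).
\end{equation}
It is centered, has span at most $3$ in $o$, and has Lipschitz constant at most $L+L/c_\wedge+4L\le6L/c_\wedge$ in $\ell$. Let $W_n^\sigma$ be the corresponding weighted average \eqref{eq:W}.

We use Lemma~\ref{lem:average} three times. For each sign, apply it to $f_n^\sigma/3$ with $(a,s)=(\alpha,n_0)$. Then apply it to $\kappa(\ell,z)-c(\ell)$ with $(a,s)=(1,0)$, in which case $W_{n+1}=\hat c_n-c$. For $n\ge m$, we have $1/(n+1)\le2\eta_n$ and $H(1,n+1)\le H_n$. Thus, with probability at least $1-\delta$,
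\begin{equation}\label{eq:good}
\norm{W_n^\sigma}\le c_\wedge\nu_n\quad\text{and}\quad\norm{\hat c_n-c}\le c_\wedge\nu_n
\qquad\text{for all }n\ge m\text{ and }\sigma=\pm1 .
\end{equation}
The rest of the proof is a pathwise argument on this event.

\subsection{Error Propagation by Induction}

\paragraph{One step of the algorithm.}
Let $d=c_\wedge$ for the unnormalized algorithm and $d=c$ for the normalized one, so that $c_\wedge\le d\le c$. For $n\ge m$, we have $|d/d_n-1|\le\nu_n$. Indeed, the left side is zero in the first case and at most $|c-\hat c_n|/c_\wedge$ in the second. With $\beta:=\eta_{n+1}\kappa(\cdot,Z_n)/d\in[0,1]$, recursion \eqref{eq:alg} reads
\[
\theta_{n+1}=(1-\beta)\theta_n+\beta\Bigl[Y_{\theta^*}+(Y_{\theta_n}-Y_{\theta^*})+\Bigl(\frac d{d_n}-1\Bigr)(Y_{\theta_n}-\theta_n)\Bigr].
\]
Here and below, functions of an observation are evaluated at $O_{n+1}$. Subtract $\theta^*$, multiply by $\sigma(1-\gamma)/2$, and use \eqref{eq:target}. Pointwise on $\bL$, this gives
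\begin{equation}\label{eq:step}
\sigma\Delta_{n+1}\le(1-\beta)\sigma\Delta_n+\beta\bigl(\sigma w+\gamma\norm{\Delta_n}+\nu_n\bigr).
\end{equation}

\paragraph{One step of the envelope.}
For $n\ge m$, put $x=1/(n+1+n_0)\le1/3$. Then
\[
u_{n+1}=(1-x)^\lambda u_n\ge(1-\lambda x)u_n,\qquad
\nu_{n+1}\ge\sqrt{1-x}\,\nu_n\ge\Bigl(1-\frac{5x}9\Bigr)\nu_n\ge\frac34\nu_n ,
\]
where we used $(1-5x/9)^2\le1-x$ for $0\le x\le9/25$. Since $\lambda x=(1-\gamma)\eta_{n+1}$ and $\lambda\ge1$,
\begin{equation}\label{eq:envelope}
b_n-b_{n+1}\le\lambda xu_n+\frac{5x\nu_n}{1-\gamma}\le\eta_{n+1}\bigl((1-\gamma)u_n+5\nu_n\bigr)=\eta_{n+1}(y_n-\nu_n).
\end{equation}

\paragraph{The comparison.}
We claim that, for all $n\ge m$ and both signs,
\begin{equation}\label{eq:claim}
\sigma\Delta_n\le b_n+W_n^\sigma/d\qquad\text{on }\bL .
\end{equation}
The left side is at most $1$, and by \eqref{eq:good} the right side is at least $u_n+8\nu_n$. Since $u_m=1$, the claim holds at $n=m$.

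Suppose it holds at $n$, so that $\norm{\Delta_n}\le b_n+\nu_n$. If $y_n>2$, then $u_n\le1$ gives $8\nu_{n+1}\ge6\nu_n>1$, and the claim at $n+1$ is again automatic. If $y_n\le2$, then \eqref{eq:f} gives $\beta(\sigma w-y_n)=\eta_{n+1}(f_{n+1}^\sigma-cy_n)/d$. Substituting the induction hypothesis into \eqref{eq:step}, we obtain
\begin{align*}
\sigma\Delta_{n+1}
&\le(1-\beta)\bigl(b_n+W_n^\sigma/d\bigr)+\beta\bigl(\sigma w+\gamma b_n+2\nu_n\bigr)\\
&\stackrel{(i)}{\le}b_n+W_n^\sigma/d+\beta(\sigma w-y_n)\\
&\stackrel{(ii)}{=}b_n+W_{n+1}^\sigma/d+\eta_{n+1}\bigl(W_n^\sigma-cy_n\bigr)/d\\
&\stackrel{(iii)}{\le}b_n-\eta_{n+1}(y_n-\nu_n)+W_{n+1}^\sigma/d .
\end{align*}
Here $(i)$ uses $-W_n^\sigma/d\le\nu_n$ and the definition of $y_n$, $(ii)$ uses recursion \eqref{eq:W}, and $(iii)$ uses $W_n^\sigma/d\le\nu_n$ and $c\ge d$. By \eqref{eq:envelope}, the last line is at most $b_{n+1}+W_{n+1}^\sigma/d$. This proves \eqref{eq:claim}.

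Consequently, for all $n\ge m$,
\[
\norm{\Delta_n}\le b_n+\nu_n\le u_n+\frac{10\nu_n}{1-\gamma}.
\]
The same bound holds for $n<m$, where $u_n\ge1$. Multiplying by $2/(1-\gamma)$ and using $m\le n_0$ gives \eqref{eq:main}. \qed

\end{document}
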